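\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\STD}{\Sigma_{\mathrm{TD}}}
\newcommand{\Scen}{\Sigma_{\mathrm{cen}}}

\begin{document}

\title{The Exact Statistical Cost of Distributed Policy Evaluation over Directed Communication Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the smallest asymptotic mean-squared error with which a team of agents can evaluate its policy from $T$ Markovian samples over a directed network. The state is public, actions and rewards are private, and each link either is unrestricted or draws on a common budget of $B$ bits. The optimal covariance equals that of centralized temporal difference (TD) learning minus one explicit term for each set of agents whose actions can reach a common agent along unrestricted links. An algorithm with $B=\bigO(\log^2T)$ attains it. No interactive protocol has smaller local minimax risk if $B=o(T^{1/3})$. On a class of networks that includes all those without unrestricted links, the same holds for every $B=o(T)$. Thus distributed agents can outperform centralized TD without transmitting their actions, and their loss against the best centralized learner is exactly the variance of the interactions that no agent observes. For budgets linear in $T$, we find the exact trade-off between bandwidth and error in a family of large teams.
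\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{einforcement} learning methods improve a policy by first estimating the return that it earns. In cooperative multi-agent reinforcement learning (MARL), the data needed for this estimate are scattered. In the standard networked model \cite{zhang}, every agent sees the state of the environment but knows only its own policy, actions and rewards. The basic question is how much accuracy is lost by not bringing these data together.

Most work on this question concerns distributed versions of temporal difference (TD) learning \cite{sutton}. Doan et al.\ \cite{doan} give finite-time bounds for consensus-based TD(0), and Wang et al.\ \cite{wang} add gradient tracking. Liu and Olshevsky \cite{liu} show that averaging only at the end can suffice. For directed networks, Lin et al.\ \cite{lin} analyze a push-sum method. Yang, Zhao and Liu \cite{yang} combine Push-Pull tracking with hybrid variance reduction in the algorithm PP-DTD, for which they report the single-agent rate $\bigO(T^{-1})$. The benchmark in this line of work is centralized TD, whose instance-dependent optimality for Markov reward processes is studied by Mou et al.\ \cite{mou}. The communication lower bounds of Ziomek et al.\ \cite{ziomek} and of Salgia and Chi \cite{salgia} concern a different setting, in which each machine holds complete samples of its own.

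However, TD ignores the actions. A learner who knows the policy can subtract the noise that they cause, as is done in efficient off-policy estimation \cite{kallus}, in the evaluation of game-playing agents \cite{burch}, and in the analysis of TD by Pan and Sch\"olkopf \cite{pan}. In MARL this noise is a function of the joint action, which may be known to nobody. The closest theory is that of multiterminal estimation. Amari \cite{amari} finds the zero-rate Fisher information for two terminals that encode independent samples separately; see also Han and Amari \cite{han}. Hadar et al.\ \cite{hadar} treat interactive estimation of a correlation by two parties. A directed network poses a further difficulty, because its agents can have overlapping observations and no two-party cut need reveal the obstruction. Our contributions are the following.
\begin{itemize}
\item[($i$)] We identify the optimal error covariance $\Sigma_\G$, given in \eqref{eq:sigma}, for every finite ergodic multi-agent environment and every strongly connected directed network. An algorithm, PP-CTD, attains it with $\bigO(\log^2T)$ bits on the restricted links (Theorem~\ref{t1}).
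\item[($ii$)] We prove the matching lower bound, with the exact constant, for all interactive randomized protocols (Theorem~\ref{t2}). If every link is restricted, the optimal error is the same for all budgets from order $\log^2T$ up to $o(T)$.
\item[($iii$)] In a family of large teams we find the optimal error at every positive bit rate (Theorem~\ref{t3}). On a directed ring, every method that sends a bounded number of bits per link and step, including PP-DTD at fixed precision, loses an arbitrarily large factor against the best centralized learner.
\end{itemize}

Section~\ref{sec:model} gives the model and the algorithm. Section~\ref{sec:analysis} proves the three theorems. Section~\ref{sec:examples} evaluates the optimal error in two small tasks.

$\mathbf{Notation.}$ For a set $U$ of agents, $a^U=(a^i)_{i\in U}$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. Logarithms, entropy $H$, mutual information $I$ and divergence $\KL$ are in base two. The constants $C,c>0$ may change from line to line and never depend on $T$.

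\section{Problem formulation and algorithm}\label{sec:model}

There are $n$ agents, a finite state space and finite action sets. In state $s$, the agents independently draw $a^i\sim\pi^i(\cdot|s)$. The environment then draws an outcome $y=(s',r^1,\dots,r^n)$ from an unknown kernel $p(\cdot|s,a)$. The rewards lie in a known finite set. The model of \cite{yang}, in which $r^i$ is a function of $(s,a,s')$, is a special case. Actions of probability zero are ignored throughout.

The data are the transitions $\xi_t=(s_t,a_t,y_t)$, $0\le t<T$, of one trajectory with a fixed initial state. Agent $i$ knows $\pi^i$ and observes the states, the $a_t^i$ and the $r_t^i$. Let $\mu$ be the stationary law of a transition, let $\bar r=\frac1n\sum_ir^i$, and let $\gamma\in(0,1)$ be the discount factor. For features $\phi(s)\in\mathbb{R}^d$, the goal is the solution of the projected Bellman equation,
\[
\theta^*=A^{-1}\E_\mu[\phi(s)\bar r],\qquad A=\E_\mu\big[\phi(s)(\phi(s)-\gamma\phi(s'))^\top\big].
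\]

The agents communicate over a known strongly connected directed graph $\G$. Each link is \emph{wide} or \emph{narrow}. Wide links may carry anything, and there need not be any. A \emph{$B$-bit protocol} sends at most $B$ bits in total over the narrow links. It may use any number of rounds, during or after sampling, and a shared random seed. As usual in communication complexity, the narrow link used next is determined by the states, the seed and the earlier narrow bits, so silence conveys no private information.

Let $N_i$ consist of $i$ and all agents from which a directed path of wide links leads to $i$. The sets of actions that some agent can observe together are described by
\[
\K=\{U\neq\emptyset:\ U\subseteq N_i\text{ for some }i\}.
\]

We next decompose the TD noise. Define
\begin{equation}\label{eq:m}
g(\xi)=A^{-1}\phi(s)\big(\bar r+\gamma\phi(s')^\top\theta^*-\phi(s)^\top\theta^*\big),\qquad
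m(\xi)=g(\xi)+h(s')-h(s),
\end{equation}
where $h$ solves the Poisson equation $h(s)=\E[g(\xi)+h(s')\mid s]$ with $\E_\mu h(s)=0$. Then $\E[m\mid s]=0$. The function $m$ depends on $\xi$ only through $(s,\bar r,s')$. It is determined by the state transition matrix $P_\pi$ and the mean rewards $r_\pi(s)=\E[\bar r\mid s]$.

The Hoeffding decomposition \cite{hoeffding} with respect to the independent actions is
\[
\E[m\mid s,a]=\sum_{U\ne\emptyset}D_U(s,a),\qquad
D_U=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\,\E[m\mid s,a^{U'}].
\]
The component $D_U$ depends only on $(s,a^U)$. It has mean zero in each $a^j$, $j\in U$, when its other arguments are fixed. Distinct components are therefore uncorrelated, and $\E_\mu[mD_U^\top]=\E_\mu[D_UD_U^\top]=:\Sigma_U$. Put $\STD=\E_\mu[mm^\top]$ and $\Scen=\STD-\sum_{U\ne\emptyset}\Sigma_U$. The covariance that we prove optimal is
\begin{equation}\label{eq:sigma}
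\boxed{\ \Sigma_\G=\STD-\sum_{U\in\K}\Sigma_U=\Scen+\sum_{U\notin\K}\Sigma_U.\ }
\end{equation}
Here and below $U$ ranges over nonempty sets.

Algorithm~\ref{alg} corrects least-squares TD (LSTD) \cite{bradtke} by control variates. Let $\K_i$ contain the sets $U\in\K$ for which $i$ is the least index with $U\subseteq N_i$. To \emph{sum over the network}, the agents push partial sums to a root along one spanning tree and pull the total back along another.

\begin{algorithm}[ht]
\caption{Push-Pull least-squares TD with control variates (PP-CTD)}\label{alg}
\begin{algorithmic}[1]
\Require horizon $T$ and pilot length $L=\lceil\log^2T\rceil$.
\State Forward policies and actions along wide links, so that agent $i$ holds those of $N_i$.
\State For each $t<L$, sum the rewards $r_t^i$ over the network. Each agent computes $\hat m$ from \eqref{eq:m}, with $P_\pi$ and $r_\pi$ replaced by their empirical values over these $L$ steps.
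\State Agent $i$ lets $\hat Q_i(s,a^{N_i})$ be the mean of $\hat m(\xi_t)$ over the pilot steps with that state and those actions. It computes the Hoeffding components $\hat D_U$, $U\in\K_i$, of $\hat Q_i$ under the true policies.
\State With $\hat A=\frac1T\sum_{t<T}\phi(s_t)(\phi(s_t)-\gamma\phi(s_{t+1}))^\top$, agent $i$ forms
\[
z^i=\frac{1}{nT}\hat A^{-1}\sum_{t<T}\phi(s_t)r_t^i-\frac1T\sum_{L\le t<T}\ \sum_{U\in\K_i}\hat D_U(s_t,a_t).
\]
\State Agent $i$ replaces $z^i$ by $0$ if it is undefined or $\|z^i\|>T$, and rounds its entries to multiples of $1/T$. The agents sum over the network and output $\hat\theta_T=\sum_iz^i$.
\end{algorithmic}
\end{algorithm}

Step 2 uses $\bigO(L)$ narrow bits and Step 5 uses $\bigO(\log T)$. Step 3 centers the corrections exactly, so errors in the short pilot cause no bias. If there are no wide links, then $\hat D_{\{i\}}$ is $\hat Q_i$ minus its $\pi^i$-mean, and no agent transmits its actions or its policy.

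\section{Convergence analysis}\label{sec:analysis}

We begin with the standing assumption, the measure of error and two standard facts.

\begin{ass}\label{a1}
The state chain is irreducible and aperiodic, and the feature matrix has full column rank.
\end{ass}

Assumption~\ref{a1} makes $A$ invertible \cite{tvr}. It holds on a compact neighborhood $\mathcal P$ of $p$ in the set of kernels, and $\mu$, $\theta^*$, $m$ and $\Sigma_\G$ are smooth on $\mathcal P$.

\begin{defn}\label{def:risk}
Fix $w\in\mathbb{R}^d$, a protocol for each $T$, and the output $\hat\theta_T$ of any one agent. Following H\'ajek \cite{hajek}, the local risk at $p$ is
\[
\underline{\mathcal R}_w=\lim_{\delta\downarrow0}\ \liminf_{T\to\infty}\ \sup_{\|p'-p\|_\infty\le\delta}
T\,\E_{p'}\Big[\big(w^\top(\hat\theta_T-\theta^*(p'))\big)^2\Big].
\]
We define $\overline{\mathcal R}_w$ in the same way with $\limsup$.
\end{defn}

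For example, $w=\phi(s)$ measures the error in the value of state $s$. In the lower bounds, the protocol may be designed with knowledge of $p$, $w$ and all policies.

\begin{lem}[van Trees inequality \cite{gill}]\label{l:vt}
Let an observation have a smooth family of laws indexed by $\eta\in[-\ell,\ell]$, with fixed finite support and Fisher information $J(\eta)$. Let $\psi$ be continuously differentiable and $\lambda(\eta)=\ell^{-1}\cos^2(\pi\eta/(2\ell))$. Every estimator $\hat\psi$ satisfies
\[
\int\E_\eta\big[(\hat\psi-\psi(\eta))^2\big]\lambda\,d\eta\ \ge\ \frac{\big(\int\psi'\lambda\,d\eta\big)^2}{\int J\lambda\,d\eta+\pi^2/\ell^2}.
\]
\end{lem}

If the observation $O$ is a function of data with score $S$, then $J=\E[(\E[S|O])^2]$. The left side of Lemma~\ref{l:vt} is an average over the random seed, so it suffices to prove our bounds on $J$ for deterministic protocols.

\begin{lem}\label{l:conc}
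Let $\hat\mu_k$ be the empirical law of $\xi_0,\dots,\xi_{k-1}$. Uniformly over $\mathcal P$,
\[
\|\E\hat\mu_k-\mu\|\le C/k,\qquad \mathbb P(\|\hat\mu_k-\mu\|>x)\le Ce^{-ckx^2},\qquad \E\|\hat\mu_k-\mu\|^4\le C/k^2.
\]
\end{lem}
\begin{proof}
As in \eqref{eq:m}, a Poisson equation writes each entry of $k(\hat\mu_k-\mu)$ as a martingale with bounded increments plus a bounded term. The bounds are uniform by compactness. Taking expectations gives the first claim, the Azuma--Hoeffding inequality gives the second, and integration gives the third.
\end{proof}

\subsection{Convergence analysis of PP-CTD}

\begin{thm}\label{t1}
Suppose that Assumption~\ref{a1} holds. PP-CTD is an $\bigO(\log^2T)$-bit protocol, and uniformly over $p'\in\mathcal P$,
\[
T\,\E_{p'}\big[(\hat\theta_T-\theta^*(p'))(\hat\theta_T-\theta^*(p'))^\top\big]=\Sigma_\G(p')+\bigO(1/\log T).
\]
In particular, $\overline{\mathcal R}_w=w^\top\Sigma_\G w$ for every $w$.
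\end{thm}
\begin{proof}
All population quantities in this proof refer to $p'$. The tables $\hat D_U$ are rational functions of $\hat\mu_L$, and $\hat A^{-1}$ is a rational function of $\hat\mu_T$. At $\mu$ they equal $D_U$ and $A^{-1}$, and their denominators are bounded away from zero uniformly over $\mathcal P$. Hence there is $x_0>0$ such that, with $\mathcal E_k=\{\|\hat\mu_k-\mu\|\le x_0\}$,
\begin{equation}\label{eq:lip}
\|\hat D_U-D_U\|_\infty\le C\|\hat\mu_L-\mu\|\ \text{ on }\mathcal E_L,\qquad
\|\hat A^{-1}A-\mathbf I\|\le C\|\hat\mu_T-\mu\|\ \text{ on }\mathcal E_T.
\end{equation}

Write $D=\sum_{U\in\K}D_U$, $\hat D=\sum_{U\in\K}\hat D_U$ and $M_T=\frac1T\sum_{t<T}(m-D)(\xi_t)$. On $\mathcal E_L\cap\mathcal E_T$ the $z^i$ are bounded by a constant, so for large $T$ none is replaced in Step 5. Since $\sum_t(m-g)(\xi_t)$ telescopes, on this event
\[
\hat\theta_T-\theta^*-M_T=(\hat A^{-1}A-\mathbf I)\frac1T\sum_{t<T}g(\xi_t)+\frac1T\sum_{L\le t<T}(D-\hat D)(s_t,a_t)+\bigO(L/T).
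\]

For the first term on the right, $\E_\mu g=0$ and \eqref{eq:lip} give the bound $C\|\hat\mu_T-\mu\|^2$, which has second moment $\bigO(T^{-2})$. For the second term, condition on the pilot. The summands are then martingale differences, because $D$ and $\hat D$ have mean zero given the state. By \eqref{eq:lip} and Lemma~\ref{l:conc}, its second moment on $\mathcal E_L$ is $\bigO(1/(TL))$.

The complement of $\mathcal E_L\cap\mathcal E_T$ has probability at most $Ce^{-cL}$, and there $\|\hat\theta_T-\theta^*-M_T\|\le CT$. Therefore
\[
T\,\E\|\hat\theta_T-\theta^*-M_T\|^2=\bigO(1/L).
\]
Finally, $M_T$ is an average of martingale differences, so Lemma~\ref{l:conc} gives
\[
T\,\E[M_TM_T^\top]=\E_\mu[(m-D)(m-D)^\top]+\bigO(1/T)=\Sigma_\G+\bigO(1/T).
\]
The Cauchy--Schwarz inequality and the continuity of $\Sigma_\G$ finish the proof.
\end{proof}

Without the correction, the same proof shows that centralized LSTD has limiting covariance $\STD$. Every singleton belongs to $\K$. Thus PP-CTD improves on centralized LSTD on every network, as soon as some $D_{\{i\}}$ is nonzero.

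\subsection{Optimality under sublinear communication}

We prove that $\Sigma_\G$ cannot be improved in three steps:
\begin{itemize}
\item[($i$)] bound what two parties can learn about a sum of interactions (Lemma~\ref{l:two});
\item[($ii$)] prove such a bound for many parties with overlapping observations (Lemma~\ref{l:many});
\item[($iii$)] construct a perturbation of the environment whose score is the influence function of PP-CTD plus interactions that no agent observes (Theorem~\ref{t2}).
\end{itemize}

For laws $\nu\ll\nu_0$ of a pair $(X,Y)$, define
\begin{align*}
\Delta(f,\nu)&=\min_{f_1,f_2}\E_\nu\big[(f(X,Y)-f_1(X)-f_2(Y))^2\big],\\
\Lambda(\nu,\nu_0)&=\E_\nu\big[\KL(\nu(\cdot|X)\,\|\,\nu_0(\cdot|X))+\KL(\nu(\cdot|Y)\,\|\,\nu_0(\cdot|Y))\big].
\end{align*}
The next lemma adapts known ideas. Its conditioning comes from direct sum arguments \cite{bbcr}, a related variance decomposition is used by Sawettamalya and Yu \cite{sy}, and part (ii) is an $L^2$ analogue of the main inequality of \cite{hadar}.

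\begin{lem}\label{l:two}
Let $(X_t,Y_t)\sim\mu_t$, $t<T$, be independent finite pairs. Let $\Pi$ be the transcript of a deterministic $B$-bit protocol between the holders of $X=(X_t)$ and $Y=(Y_t)$. Put $S=\sum_tf_t(X_t,Y_t)$, and let $O$ be $(\Pi,X)$ or $(\Pi,Y)$. Let $\nu_t$ be the law of $(X_t,Y_t)$ given $F_t=(\Pi,X_{<t},Y_{>t})$.
\begin{itemize}
\item[(i)] Each $\nu_t$ is proportional to $\alpha(x)\beta(y)\mu_t(x,y)$ for some $\alpha,\beta\ge0$, and
\[
\E[(\E[S|O])^2]\le\E[S^2]-\sum_t\E\Delta(f_t,\nu_t),\qquad \sum_t\E\Lambda(\nu_t,\mu_t)\le B.
\]
\item[(ii)] If each $\mu_t$ is a product law, $|f_t|\le1$, and $f_t$ has mean zero in each argument, then $\E[(\E[S|O])^2]\le2B$.
\end{itemize}
\end{lem}
\begin{proof}
\textbf{Part (i).} The inputs that produce a given transcript form a product set $\mathcal X\times\mathcal Y$. Given $F_t$, the remaining variables have a law proportional to
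\[
\Big[1_{\mathcal Y}(y)\prod_{j<t}\mu_j(x_j,y_j)\Big]\ \mu_t(x_t,y_t)\ \Big[1_{\mathcal X}(x)\prod_{j>t}\mu_j(x_j,y_j)\Big].
\]
The first bracket depends only on $y_{\le t}$ and the last only on $x_{\ge t}$. This gives the form of $\nu_t$. It also shows that $Y_{<t},Y_t,X_t,X_{>t}$ form a Markov chain given $F_t$.

Let $R_t$ be the minimizing residual in $\Delta(f_t,\nu_t)$, so that $\E[R_t|F_t,X_t]=\E[R_t|F_t,Y_t]=0$. By the Markov property, $R_t$ is orthogonal to every function of $(\Pi,X,Y_{>t})$ and to every function of $(\Pi,Y,X_{<t})$. The variables $f_j(X_j,Y_j)$ and $R_j$ are of the first kind if $j>t$ and of the second kind if $j<t$. Hence $\E[S|O],R_0,\dots,R_{T-1}$ are mutually orthogonal, and
\[
\E[SR_t]=\E[f_tR_t]=\E[R_t^2]=\E\Delta(f_t,\nu_t).
\]
Bessel's inequality gives the first bound.

Next, by independence of the pairs,
\[
\E\Lambda(\nu_t,\mu_t)=I(X_t;F_t|Y_t)+I(Y_t;F_t|X_t)\le I(X_t;\Pi|X_{<t},Y)+I(Y_t;\Pi|Y_{>t},X).
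\]
The right side sums to $H(\Pi|Y)+H(\Pi|X)$. Given the earlier bits, each bit is determined by $X$ or by $Y$, so it contributes at most one to this sum.

\textbf{Part (ii).} Now $\nu_t=\alpha\otimes\beta$ for probability vectors $\alpha,\beta$. Write $f_t(x,\beta)$ for the $\beta$-mean of $f_t(x,\cdot)$, and similarly in the other argument. Then
\[
\E_{\nu_t}[f_t^2]-\Delta(f_t,\nu_t)=\E_\alpha[f_t(X_t,\beta)^2]+\E_\beta[f_t(\alpha,Y_t)^2]-f_t(\alpha,\beta)^2\le2\Lambda(\nu_t,\mu_t),
\]
where the inequality uses the zero means and Pinsker's inequality. Since $\E[S^2]=\sum_t\E[f_t^2]$, part (i) gives the claim.
\end{proof}

Lemma~\ref{l:two} does not apply when, for instance, every two of three actions are seen by some agent but nobody sees all three. This is the number-on-the-forehead model \cite{bns}. We handle it by continuing the bias of the input law to complex values. The idea of approximating an acceptance probability by a polynomial of low degree goes back to Razborov \cite{razborov}.

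\begin{lem}\label{l:many}
Let $u\ge2$, let $X^j_t$ ($1\le j\le u$, $t<T$) be independent finite random variables, and put $X^j=(X^j_t)_t$. Let $S=\sum_tf_t(X_t^1,\dots,X_t^u)$, where $|f_t|\le1$ and $f_t$ has mean zero in each argument. Let $\Pi$ consist of $B<T$ bits, each of which, given the earlier bits, is a function of all but one of $X^1,\dots,X^u$. Let $O$ consist of $\Pi$ and all but one of the $X^j$. Then
\[
\E[(\E[S|O])^2]\le C_u(B+1)^{1/2}\,T^{5/6}.
\]
\end{lem}
\begin{proof}
Put $\hat S=\E[S|O]$. For complex $\zeta$ define
\[
K_\zeta=\prod_t(1+\zeta f_t),\qquad \Psi(\zeta)=\E[\operatorname{sgn}(\hat S)K_\zeta].
\]
Then $\Psi$ is a polynomial and $\Psi'(0)=\E|\hat S|$. For $\zeta\in[-1,1]$, $K_\zeta$ is a probability density, so $|\Psi(\zeta)|\le1$.

Splitting according to the value of $\Pi$ writes $\operatorname{sgn}(\hat S)$ as a sum of at most $2^B$ products $c_1\cdots c_u$, where $|c_j|\le1$ and $c_j$ does not depend on $X^j$. For each product, $u$ applications of Cauchy--Schwarz give the box inequality \cite{bns,vw}
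\[
\big|\E[K_\zeta c_1\cdots c_u]\big|^{2^u}\le\E\prod_{e\in\{0,1\}^u}K_{\zeta_e}(X^{1,e_1},\dots,X^{u,e_u}).
\]
Here $X^{j,0},X^{j,1}$ are independent copies of $X^j$, and $\zeta_e$ is $\zeta$ or $\bar\zeta$ as $\sum_je_j$ is even or odd.

The right side factors over $t$. Expand the factor for $t$ as a sum over sets of vertices $e$. In a set of one, two or three vertices, some vertex is alone in its value of some coordinate $j$. The variable $X_t^{j,e_j}$ then occurs in only one copy of $f_t$, so the term has mean zero. For $|\zeta|\le1$, each factor is thus at most $1+2^{2^u}|\zeta|^4$ in modulus, and
\[
|\Psi(\zeta)|\le2^B\exp(C_uT|\zeta|^4).
\]

Take $\varrho=((B+1)/T)^{1/4}\le1$. Then $|\Psi|\le2^N$ on $|\zeta|\le\varrho$ for an integer $1\le N\le C_u(B+1)$. By Cauchy's estimates, the Taylor polynomial of degree $N$ differs from $\Psi$ by at most $2^N\sum_{j>N}2^{-j}=1$ on $[-\varrho/2,\varrho/2]$. It is therefore bounded by $2$ on this interval, and Bernstein's inequality for polynomials yields
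\[
\E|\hat S|=\Psi'(0)\le4N/\varrho\le C_u(B+1)^{3/4}T^{1/4}.
\]
Also $\E[\hat S^4]\le\E[S^4]\le3T^2$. H\"older's inequality $\E[\hat S^2]\le(\E|\hat S|)^{2/3}(\E[\hat S^4])^{1/3}$ now gives the claim.
\end{proof}

Call the network \emph{pairwise} if every $U\notin\K$ contains a pair that is not in $\K$. This holds if there are no wide links, and also if every wide link has a wide reverse link. We can now prove the main result.

\begin{thm}\label{t2}
Suppose that Assumption~\ref{a1} holds and that either
\begin{itemize}
\item[(i)] the network is pairwise and $B_T=o(T)$, or
\item[(ii)] the network is arbitrary and $B_T=o(T^{1/3})$.
\end{itemize}
Then every sequence of $B_T$-bit protocols satisfies $\underline{\mathcal R}_w\ge w^\top\Sigma_\G w$ for every $w$.
\end{thm}
\begin{proof}
Give agent $i$ the states, the actions and rewards of $N_i$, and the string $\Pi$ of all narrow bits. This determines everything it knows, because $N_j\subseteq N_i$ whenever a wide link leads from $j$ to $i$. Let $O$ be this information for the agent that reports the estimate.

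\emph{The perturbation.} Fix a small $\delta>0$ and any outcome $y^\circ$. Put $\kappa=\delta/4$ and
\[
q(y|s,a)=(1-2\kappa)\,p(y|s,a)+2\kappa\,1\{y=y^\circ\}.
\]
Until the last step, $A$, $\mu$, $m$ and $D_U$ refer to $q$. Let $V=w^\top\Sigma_\G(q)w$. We may assume $V>0$, since a lower bound of zero is trivial. Define
\[
m^*=w^\top\Big(m-\sum_{U\in\K}D_U\Big),\qquad
\Gamma=m^*-\frac{1\{y=y^\circ\}}{q(y^\circ|s,a)}\sum_{U\notin\K}w^\top D_U(s,a).
\]
Since $\E[m^*|s,a]=\sum_{U\notin\K}w^\top D_U$, we have $\E[\Gamma|s,a]=0$. Hence $q_\eta=q\,(1+\eta\Gamma)$ is a kernel for small $\eta$. Take $|\eta|\le\ell=T^{-1/4}$. For large $T$, $\|q_\eta-p\|_\infty\le\delta$ and $q_\eta(y^\circ|s,a)\ge\kappa$.

\emph{Its effect on the target.} Let $\psi(\eta)=w^\top\theta^*(q_\eta)$. Let $A_\eta$, $\mu_\eta$ and $d_\eta$ be the TD matrix and the stationary laws of the transition and the state under $q_\eta$. Stationarity gives $\E_{\mu_\eta}g=\E_{\mu_\eta}m$, and so
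\[
\theta^*(q_\eta)-\theta^*(q)=A_\eta^{-1}A\,\E_{\mu_\eta}[m]=\eta\,A_\eta^{-1}A\sum_sd_\eta(s)\,\E_q[\Gamma m\mid s].
\]
Thus $\psi'(0)=\E_\mu[\Gamma\,w^\top m]$. The second term of $\Gamma$ contributes nothing, because $m(s,a,y^\circ)$ does not depend on $a$ and each $D_U$ has mean zero given $s$. It follows that
\begin{equation}\label{eq:der}
\psi'(0)=\E_\mu[m^*\,w^\top m]=\E_\mu[(m^*)^2]=V.
\end{equation}

\emph{Its Fisher information.} The score of the full data at $\eta$ is $S_0-\sum_{U\notin\K}S_U$, where
\[
S_0=\sum_t\frac{m^*(\xi_t)}{1+\eta\Gamma(\xi_t)},\qquad
S_U=\sum_t\frac{1\{y_t=y^\circ\}}{q_\eta(y^\circ|s_t,a_t)}\,w^\top D_U(s_t,a_t).
\]
Under $q_\eta$, the summands of $S_0$ have conditional mean $\E_q[m^*|s_t]=0$. By Lemma~\ref{l:conc}, $\E_\eta[S_0^2]=T(V+o(1))$ uniformly in $|\eta|\le\ell$. We claim that, also uniformly,
\begin{equation}\label{eq:hidden}
\E_\eta\big[(\E_\eta[S_U|O])^2\big]=o(T)\qquad\text{for every }U\notin\K.
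\end{equation}

To prove this, generate the trajectory using independent Bernoulli$(\kappa)$ variables $b_t$. If $b_t=1$, set $y_t=y^\circ$. Otherwise draw $y_t$ from $(q_\eta(y|s_t,a_t)-\kappa1\{y=y^\circ\})/(1-\kappa)$. Given all transitions, $b_t$ equals one with probability $\kappa1\{y_t=y^\circ\}/q_\eta(y^\circ|s_t,a_t)$. Consequently
\[
\E_\eta[S_U|O]=\kappa^{-1}\E_\eta[\tilde S_U|O],\qquad \tilde S_U=\sum_{t:\,b_t=1}w^\top D_U(s_t,a_t).
\]

Choose $U'\subseteq U$ with $U'\notin\K$, taking a pair in case (i) and $U'=U$ in case (ii). Let $Z$ consist of all states, rewards and $b_t$, and of all actions except
\[
X^j=(a^j_t)_{t:\,b_t=1},\qquad j\in U'.
\]
These actions enter the joint probability only through the factors $\pi^j(a_t^j|s_t)$. Given $Z$, they are therefore independent with those laws, and each summand of $\tilde S_U$ has mean zero in each of its arguments.

Since $U'\notin\K$, every agent misses at least one $X^j$. We may thus apply Lemma~\ref{l:two}(ii) in case (i) and Lemma~\ref{l:many} in case (ii), conditionally on $Z$, after rescaling the summands and padding with zeros to length $T$. Conditioning on more information only increases the second moment of a conditional mean. So the left side of \eqref{eq:hidden} is at most $C\kappa^{-2}B_T$ in case (i) and $C\kappa^{-2}(B_T+1)^{1/2}T^{5/6}$ in case (ii). Both are $o(T)$.

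\emph{Conclusion.} By \eqref{eq:hidden} and the triangle inequality in $L^2$, the Fisher information of $O$ is at most $T(V+o(1))$. Lemma~\ref{l:vt} and \eqref{eq:der} give
\[
\sup_{|\eta|\le\ell}T\,\E_\eta\big[(w^\top\hat\theta_T-\psi(\eta))^2\big]\ge\frac{(V+o(1))^2}{V+o(1)+\pi^2T^{-1/2}}\longrightarrow V.
\]
Now let $\delta\downarrow0$. Then $q\to p$ and $V\to w^\top\Sigma_\G(p)w$.
\end{proof}

Theorems~\ref{t1} and~\ref{t2} show that PP-CTD is optimal in every direction $w$ at once. Making all links wide shows that $\Scen$ is the centralized optimum. The cost of decentralization is therefore exactly $\sum_{U\notin\K}\Sigma_U$.

Definition~\ref{def:risk} does not let the agents assume that an outcome is impossible, and the choice of $q$ uses this. Suppose, however, that in each state some outcome is already possible under every joint action, as with a random reset. Then the proof works with $q=p$, a smaller $\kappa$, and $y^\circ$ depending on the state. In that case the bound holds even if the support of $p$, including any deterministic reward functions, is known.

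\subsection{Optimality under linear communication}

Methods such as PP-DTD send messages at every step, so their budget is linear in $T$. We now show that this need not close the gap.

Let $n=2k$ agents draw uniform actions in $\{0,1\}$. Let $x,y\in\{0,1\}^k$ now denote the actions of the two halves of the team, and put $\chi=(-1)^{x^\top y}$. The states are $\pm1$, all rewards equal $1+s'$, and
\[
p(s'|s,a)=\tfrac12(1+\rho s'\chi),\qquad 0<\rho<1.
\]
Take $\phi\equiv1$ and $w=1-\gamma$, so that $w\theta^*$ is the stationary mean reward. Since $\E\chi=2^{-k}$, we have $w^2\STD=1-\rho^24^{-k}$ and $w^2\Scen=1-\rho^2$. Each half is strongly connected by wide links, and the links between the halves are narrow.

The next lemma rests on the classical spectral bound for the inner product \cite{cg}. Its constants depend only on $\rho$.

\begin{lem}\label{l:ip}
Let $k\ge16$, $k'=k-2\sqrt k-2$ and $v=\rho^2/(1-\rho^2)$. For $\sigma=\pm1$ and $|\eta|\le(1-\rho)/2$, put $W=1+\sigma\eta+\sigma\rho\chi$. If $\nu_0\propto W$ and $\nu\propto\alpha(x)\beta(y)W$, then
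\[
\Delta(\sigma/W,\nu)\ge v\big(1-\Lambda(\nu,\nu_0)/k'\big)-C(1/k+|\eta|).
\]
\end{lem}
\begin{proof}
Normalize $\alpha,\beta$ to be probability vectors, and put $\iota=\log(4^k\alpha(x)\beta(y))$. Since $W$ lies between positive constants, $\nu\le C\,\alpha\otimes\beta$ and $\Lambda(\nu,\nu_0)=\E_\nu\iota+\bigO(1)$. The negative part of $\iota$ has mean at most $C$, because $z\log(1/z)\le1$. Markov's inequality gives
\[
\nu(\iota>k')\le(\Lambda(\nu,\nu_0)+C)/k'.
\]

Let $\mathcal X_i=\{x:2^{-i-1}<\alpha(x)\le2^{-i}\}$ for $i\ge0$, and define $\mathcal Y_j$ from $\beta$ in the same way. Call the cell $\mathcal X_i\times\mathcal Y_j$ \emph{good} if $\alpha(\mathcal X_i)\ge k^{-2}$, $\beta(\mathcal Y_j)\ge k^{-2}$ and $i+j\ge k+2\sqrt k$. Treating $i<2k$ and $i\ge2k$ separately shows that the sets $\mathcal X_i$ of mass below $k^{-2}$ have total mass at most $2/k+2^{-k}$. The same holds for the $\mathcal Y_j$. If $i+j<k+2\sqrt k$, then $\iota>k'$ on the cell. Hence the good cells have $\nu$-mass at least $1-\Lambda(\nu,\nu_0)/k'-C/k$.

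Fix a good cell, and let $\lambda$ and $\nu'$ be $\alpha\otimes\beta$ and $\nu$ conditioned on it. The marginals of $\lambda$ are bounded by $k^22^{-i}$ and $k^22^{-j}$. The matrix $(\chi(x,y))$ has spectral norm $2^{k/2}$, so
\[
|\E_\lambda[\chi f_1(x)f_2(y)]|\le k^22^{-\sqrt k}\|f_1\|_\lambda\|f_2\|_\lambda.
\]
Thus $|\E_\lambda[\chi F]|\le(C/k)\|F\|_\lambda$ for every additive function $F=f_1(x)+f_2(y)$.

Put $f=\sigma/W-\sigma/(1+\sigma\eta)$. Direct computation gives
\[
Wf=-\frac{\rho\chi}{1+\sigma\eta},\qquad Wf^2=v(1-\sigma\rho\chi)+\bigO(|\eta|).
\]
As $\nu'=W\lambda/\E_\lambda W$, we get $\|f\|_{\nu'}^2=v+\bigO(1/k+|\eta|)$, and $|\E_{\nu'}[fF]|\le(C/k)\|F\|_{\nu'}$ for additive $F$. Therefore $\Delta(\sigma/W,\nu')=\Delta(f,\nu')\ge v-C(1/k+|\eta|)$. Minimizing separately on each cell can only lower $\Delta$, so summing over the good cells proves the lemma.
\end{proof}

\begin{thm}\label{t3}
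For $\tau\in[0,1]$, let $\mathcal R_k(\tau)$ be the infimum of $\underline{\mathcal R}_w$ over protocols with $\limsup_TB_T/T\le\tau k$. Then
\[
\lim_{k\to\infty}\mathcal R_k(\tau)=\Big(1-\tau+\frac{\tau}{1-\rho^2}\Big)^{-1}.
\]
The same holds with $\overline{\mathcal R}_w$ in place of $\underline{\mathcal R}_w$.
\end{thm}
\begin{proof}
For the upper bound, one half sends its actions for the first $\lfloor\tau T\rfloor$ steps. The agents average $\bar r_t-\rho(\chi_t-2^{-k})$ over these steps and $\bar r_t$ over the remaining ones, to accuracy $1/T$. This takes $\bigO(\log T)$ more bits.

By \eqref{eq:m}, under each $p'$ near $p$ the two errors are, up to $\bigO(1/T)$, averages of martingale differences over disjoint time intervals. As $p'\to p$, the variances of these differences tend to $1-\rho^2$ and $1-\rho^24^{-k}\le1$. Combining the two averages with weights proportional to $\tau/(1-\rho^2)$ and $1-\tau$ gives at most the stated risk. An average with weight zero is omitted.

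For the lower bound, take $p_\eta(s'|s,a)=\frac12(1+\rho s'\chi+\eta s')$ with $|\eta|\le T^{-1/4}$. Then $\psi(\eta)=w\theta^*(p_\eta)$ has derivative one. The score is
\[
S=\sum_t\frac{s_{t+1}}{1+\eta s_{t+1}+\rho s_{t+1}\chi_t}.
\]
Its terms are independent with mean zero, and $\E_\eta[S^2]=T(1+v+\bigO(|\eta|))$.

Given the states, the pairs $(x_t,y_t)$ are independent, each with the law $\nu_0$ of Lemma~\ref{l:ip} for $\sigma=s_{t+1}$. Apply Lemma~\ref{l:two}(i) conditionally on the states, and then Lemma~\ref{l:ip}. This gives
\[
\frac{J(\eta)}{T}\le1+\frac{vB_T}{k'T}+C(1/k+|\eta|).
\]
By Lemma~\ref{l:vt}, $\mathcal R_k(\tau)\ge(1+v\tau k/k'+C/k)^{-1}$. Finally $k/k'\to1$ and $1+v\tau=1-\tau+\tau/(1-\rho^2)$.
\end{proof}

In this family, the best use of bandwidth is to centralize a fraction of the samples and run TD on the rest. The lower bound applies to any network in which the two halves exchange at most $\tau k$ bits per step. Consider a directed ring whose two arcs are the halves, with a bounded number of bits per link and step. There $\tau\to0$ as $k\to\infty$, so the optimal risk tends to $1$. The centralized optimum is $1-\rho^2$, and the ratio is unbounded as $\rho\to1$.

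\section{Numerical examples}\label{sec:examples}

We evaluate \eqref{eq:sigma} in closed form for three agents with uniform actions in $\{-1,1\}$. As above, the states are $\pm1$, all rewards equal $1+s'$, $\phi\equiv1$ and $w=1-\gamma$. In the \emph{vote} task, the next state is a noisy copy of the majority action. In the \emph{meeting} task, it is a noisy indicator that all actions agree. Respectively,
\[
\E[s'|s,a]=\tfrac\rho2(a^1+a^2+a^3-a^1a^2a^3),\qquad
\E[s'|s,a]=\tfrac\rho2(a^1a^2+a^1a^3+a^2a^3-1).
\]
Here $wm=s'-\E s'$. Each nonconstant monomial above is a component $wD_U$ with variance $\rho^2/4$. For $\rho^2=0.96$, the limiting values of $T$ times the mean-squared error are as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & Vote & Meeting\\
\midrule
Centralized LSTD & $1.00$ & $0.76$\\
Optimum with no wide links & $0.28$ & $0.76$\\
Optimum with wide links $1\to2$, $1\to3$ & $0.28$ & $0.28$\\
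Optimum with wide links $2\to1$, $3\to1$ & $0.04$ & $0.04$\\
\bottomrule
\end{tabular}
\end{center}

In the vote task, agents that keep their actions private remove $72\%$ of the mean-squared error of centralized LSTD. In the meeting task they remove none of it with any sublinear budget. In both tasks, reversing the two wide links changes the optimal error by a factor of seven.

\section{Conclusion}

We have found the optimal asymptotic error of policy evaluation over a directed network. It is the centralized optimum plus the variance of those action interactions that reach no agent, and $\bigO(\log^2T)$ bits suffice to attain it.

Three questions remain open. For networks that are not pairwise, we do not know whether budgets between $T^{1/3}$ and $T$ help. We have not determined the optimum when the support of the environment is known and has no common outcome. Finally, PP-CTD learns tabular corrections, so the horizon at which its advantage appears can be large. Finite-sample guarantees with approximate corrections would be needed for large state spaces.

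\end{document}
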